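# The Sample Complexity of Linear CorEx and a Curse of Many Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian model in which each observed variable has one of $m$ latent parents can be learned from order $\log m$ samples. Linear CorEx is an information-theoretic objective designed for this model. We ask whether it inherits the logarithmic dependence on $m$, and show that it does not. At a fixed signal-to-noise ratio it needs order $m$ samples, and adding variables does not help. With $n\gg m$ samples, every near-minimizer recovers the partition, the factors and the covariance. With $\sqrt m\ll n\ll m$, every near-minimizer collapses to a tight frame asymptotically uncorrelated with the true factors, and memorizing the training samples is asymptotically optimal. We also prove that the blessing of dimensionality reported for the method is real. For fixed $m$, weak signals and many variables, its misclassification rate converges to that of an oracle that observes the latent factors.

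## 1 Introduction

Ver Steeg and Galstyan [1] studied non-overlapping Gaussian latent factor (NGLF) models with $p$ observed variables, $m$ factors and signal-to-noise ratio $s$. Their lower bound on the number of samples needed for structure recovery decreases with $p$. For small error probability it approaches

$$n\gtrsim \frac{2\log m}{\log(1+s(1-1/m))}.\tag{1}$$

They also introduced a smooth learning objective, now called linear CorEx [2], whose accuracy improved with $p$ in experiments at fixed $m$.

Eq. 1 is a statement about the model. It suggests that very many factors can be learned from few samples. The objective, however, searches over all linear factors and only encourages them not to overlap. How many samples does *the objective itself* need as the number of factors grows? Our answer has three parts.

1. **Order $m$ samples suffice.** If $n/m$ and $p/m$ tend to infinity, however slowly, linear CorEx is consistent. To our knowledge this is its first statistical guarantee.
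2. **Order $m$ samples are necessary.** When $\sqrt m\ll n\ll m$ we determine the optimal value and show that all near-minimizers lose the factors. Throughout $\log m\lesssim n\ll m$, the method's covariance estimate is inconsistent for *every* choice of weights. This is an exponential gap from Eq. 1.
3. **The dependence on weak signals is optimal.** If $s\to0$ with $m$ fixed and $p$ large, linear CorEx attains the oracle error. Letting $m$ grow afterwards gives the threshold in Eq. 1, including its constant.

## 2 Linear CorEx in sample space

**Model** Each factor has $k=p/m$ children, and $a(i)$ is the parent of variable $i$. Put $\rho^2=s/(1+s)$ and $\sigma^2=1-\rho^2$. The $n$ samples of $X_i$, divided by $\sqrt n$, form the vector

$$v_i=\rho\,\zeta_{a(i)}+\sigma w_i\in\mathbb R^n,$$

where all $\zeta_a$ and $w_i$ are independent $\mathcal N(0,I/n)$. The standardized column is $x_i=v_i/|v_i|$. Subtracting sample means would only replace $n$ by $n-1$. The covariance $\Sigma$ has unit diagonal, entry $\rho^2$ for siblings, and zeros elsewhere.

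**Objective** Linear CorEx forms $Z_j=\sum_iW_{ji}X_i+\epsilon_j$ for $j\le m$, with independent standard Gaussian noise. Averages $\langle\cdot\rangle$ are empirical over the data and exact over the noise. Define

$$V_j=\langle Z_j^2\rangle,\qquad z_j=V_j^{-1/2}\sum_iW_{ji}x_i,\qquad y_j=(z_j,\,V_j^{-1/2}e_j)\in\mathbb R^n\oplus\mathbb R^m .$$

Then $V_j=1/(1-|z_j|^2)$, and $z_j$ ranges over the open unit ball in the span of the data. The unit vector $y_j$ represents the standardized factor. Let $Y$ have columns $y_j$, and regard $\mathbb R^n$ as a subspace of $\mathbb R^n\oplus\mathbb R^m$. Set

$$R_{ji}=z_j\cdot x_i,\quad B_{ji}=\frac{R_{ji}}{1-R_{ji}^2},\quad t_{ji}=R_{ji}B_{ji},\quad r_i=\sum_jt_{ji},\quad \beta_i=\frac{B_i}{1+r_i},$$

where $R_i,B_i\in\mathbb R^m$ denote columns. The objective (Eq. 7 of [1], with the normalization of [2]), divided by $p$, is

$$L(W)=\frac1{2p}\Big(\sum_i\log\mathcal E_i+\sum_j\log V_j\Big),\qquad \mathcal E_i=|x_i-Y\beta_i|^2.\tag{2}$$

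The method assigns variable $i$ to $\arg\max_j|R_{ji}|$, with ties going to the smallest index. Its covariance estimate has $\hat\Sigma_{ii}=1$ and $\hat\Sigma_{i\ell}=\beta_i\cdot\beta_\ell$ for $i\ne\ell$.

**Lemma 2.1.** *Let $g_i=\sum_jB_{ji}z_j-r_ix_i$ and $\eta_i=\sum_jB_{ji}^2/V_j$. Then $g_i\perp x_i$ and*

$$x_i\cdot Y\beta_i=\frac{r_i}{1+r_i},\qquad \mathcal E_i=\frac{1+|g_i|^2+\eta_i}{(1+r_i)^2},\qquad |\beta_i|^2=\frac{r_i+\sum_jt_{ji}^2}{(1+r_i)^2}\le1.\tag{3}$$

The proof is in Sec. A.1. The middle identity explains our negative results. The objective was derived from the constraint that the factors are independent given $X_i$. Under that constraint $|g_i|^2+\eta_i=r_i$, so $\mathcal E_i=1/(1+r_i)$. If instead the errors of the factors *cancel*, then $\mathcal E_i\approx1/(1+r_i)^2$ and the reward doubles. When $m\gg n$, cancellation can be arranged without learning anything.

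**Measures of success** Let $\mathrm{err}$ be the fraction of misassigned variables, minimized over relabelings. With $\|\cdot\|_*$ the trace norm and $\cos(0,\cdot)=0$, let

$$\mathrm{ov}=\frac1m\sum_a\max_j\cos^2(z_j,\zeta_a),\qquad \mathrm{cov}=\frac{\|\hat\Sigma-\Sigma\|_*}{\rho^2p}.$$

The diagonal guess $\sigma^2I$ has $\mathrm{cov}=1$.

All limits have $n\to\infty$. A *near-minimizer* is a $W$ with $L(W)\le\inf L+o(1)$, for any prescribed deterministic tolerance $o(1)$. Our conclusions hold with probability tending to one (w.h.p.), simultaneously for all $W$ under consideration.

## 3 A blessing of dimensionality

**Theorem 3.1. Consistency.** *Fix $s>0$, and let $n/m\to\infty$ and $k\to\infty$. Every near-minimizer has $\mathrm{err}\to0$, $\mathrm{ov}\to1$ and $\mathrm{cov}\to0$.*

The proof is in Sec. A.3. There is no upper restriction on $p$. The next result shows what additional variables buy when the signal is weak.

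**Theorem 3.2. Oracle error.** *Fix $m\ge2$ and $\Lambda>0$, and let $s=\Lambda/n$ and $k\ge n^8$. Every $W$ with $L(W)\le\inf L+o(n^{-3})$ has $\mathrm{ov}\to1$ and*

$$\mathrm{err}\to P_m(\Lambda):=\Pr\Big(\max_{2\le j\le m}|\gamma_j|>|\sqrt\Lambda+\gamma_1|\Big),$$

*where the $\gamma_j$ are independent standard Gaussians.*

The proof is in Sec. A.4. Linear CorEx ignores the signs of the variables. The value $P_m(\Lambda)$ is the limiting Bayes error for classifying a variable of unknown sign when all the $\zeta_a$ are revealed.

As $m\to\infty$, this error tends to $0$ if $\Lambda\ge(2+\varepsilon)\log m$ and to $1$ if $\Lambda\le(2-\varepsilon)\log m$. In this order of limits, the method classifies almost all variables correctly once $n$ exceeds $2\log m/s$, which matches Eq. 1.

Many variables are essential. The Kullback–Leibler divergence of the data from pure noise is

$$\tfrac{nm}2\big[k\log(1+s)-\log(1+ks)\big]\le \frac{mk^2\Lambda^2}{4n},$$

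so no method beats chance when $k=o(\sqrt n)$. At the same sample size, increasing $p$ takes linear CorEx from chance to the oracle error.

## 4 A curse of many factors

Write $\alpha=m/n$ and $S=\sum_jz_jz_j^\top$. The $z_j$ form a *tight frame* if $S$ is a multiple of the identity.

**Theorem 4.1. Collapse.** *Fix $s>0$. Suppose $\alpha\to\infty$, $m=o(n^2)$ and $k/\log\alpha\to\infty$. Then*

$$\inf L=-\log\alpha+o(1).$$

*One near-minimizer has every nonzero $z_j$ proportional to the indicator of a single sample, and it has $\mathrm{err}\ge1-1/\alpha$. Moreover, for **every** near-minimizer there is a set $G$ of $(1-o(1))p$ variables such that the following hold.*

*(a) The factors are lost: $\mathrm{ov}\to0$.*

*(b) The frame is nearly tight: $\|S-\bar\alpha I\|_*=o(n)$, where $\bar\alpha=\operatorname{tr}S/n\sim\alpha$.*

*(c) Variables have no dominant parent: uniformly on $G$, $\max_jR_{ji}^2\to0$ while $\sum_jR_{ji}^2\sim\alpha$.*

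*(d) The covariance estimate is a shrunken sample correlation: uniformly for distinct $i,\ell\in G$,*

$$\hat\Sigma_{i\ell}=\frac nm\,\big(x_i\cdot x_\ell+o(1)\big).$$

The proof is in Sec. A.5. By (c), the objective selects the opposite of the non-overlapping structure it was built to encourage.

One might hope to avoid the collapse by early stopping or a good initialization. For covariance estimation this is impossible.

**Theorem 4.2. No weights suffice.** *Fix $s>0$. Suppose $\alpha\to\infty$, $\log m=O(n)$ and $k\to\infty$. Then every $W$ has $\mathrm{cov}\ge1-o(1)$.*

The proof is in Sec. A.6. Together with Thm. 3.1, it shows that the number of samples needed for a fixed covariance accuracy has order exactly $m$.

## 5 Locating the loss

The gap comes from the smooth weighting in $\beta_i$. Replace $\beta_i$ by $R_{ji}e_j$, where $j$ maximizes $|R_{ji}|$, both in Eq. 2 and in $\hat\Sigma$. This gives $\mathcal E_i=1-\max_jR_{ji}^2$, a Gaussian form of the earlier tree-structured CorEx objective [4].

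**Proposition 5.1.** *Fix $s>0$, and let $\log m=o(n)$ and $k\to\infty$. Every near-minimizer of the modified objective has $\mathrm{err}\to0$, $\mathrm{ov}\to1$ and $\mathrm{cov}\to0$.*

The proof is in Sec. A.7. Logarithmic rates for hard clustering are familiar [5, 6, 7]. We include this one to show that the problem is solvable, by the same measures, everywhere Thm. 4.1 applies.

## 6 Related work

Linear CorEx was introduced in [1], developed in [2], and extended to time series in [3]. The support for it in these papers consists of a population characterization, a lower bound for the model, and experiments.

The statistical limits of the model are better understood. Bunea et al. [5] give minimax rates for variable clustering. After transposing the data, the model is a Gaussian mixture with random centers. Romanov, Bendory and Ordentlich [6] identify channel capacity as the threshold for learning such centers at the labeled rate, and Even, Giraud and Verzelen [7] analyze exact $k$-means. These results concern other estimators.

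The use of fourth moments to identify a rotation, which appears in the proof of Thm. 3.2, is classical in factor analysis. Rohe and Zeng [8] and Bing et al. [9] prove guarantees for principal components followed by varimax. Linear CorEx imposes no orthogonality, and departures from orthogonality enter its objective at the same order as the rotation. Our proof must control both.

Tight frames are the minimizers of the frame potential [10], and repeated orthonormal bases are known degenerate optima in overcomplete independent component analysis [11]. The memorizing solution in Thm. 4.1 is of that kind. The estimate in Thm. 4.1(d) has the form of Ledoit–Wolf linear shrinkage [12].

## 7 Conclusion

Linear CorEx uses additional variables optimally against weak signals, but it needs order $m$ samples where order $\log m$ suffice.

Some questions remain. Our positive results concern the global optimum and say nothing about reaching it. Thm. 4.1 shows that all near-minimizers lose the factors and that some lose the partition. We have not determined whether the argmax rule at an exact minimizer can still read the partition from the vanishing correlations in (c). For $m\gtrsim n^2$ we prove only the covariance obstruction. We also have not treated the crossover where $s\to0$ and $m$ is comparable to $\log m/s$, or optimized the exponent in $k\ge n^8$.

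## A Proofs

### A.1 Proof of Lemma 2.1

We have $x_i\cdot\sum_jB_{ji}z_j=r_i$, which gives $g_i\perp x_i$ and the first identity. The second follows from the orthogonal decomposition

$$(1+r_i)(x_i-Y\beta_i)=x_i-g_i-\sum_jB_{ji}V_j^{-1/2}(0,e_j).$$

The third follows from $B_{ji}^2=t_{ji}+t_{ji}^2$. ∎

### A.2 Tools

Write $\operatorname{avg}_G=\frac1p\sum_{i\in G}$, omitting $G$ when it contains all variables. Vector and matrix errors are in Euclidean and operator norm. All error terms are uniform in $W$.

If a nonnegative quantity has average $o(1)$, Markov's inequality makes it uniformly $o(1)$ after deleting $o(p)$ variables. We call this *trimming*.

Call $i$ *regular* if $|\zeta_{a(i)}|^2-1$, $|w_i|^2-1$ and $\zeta_{a(i)}\cdot w_i$ are all at most $n^{-1/4}$ in absolute value. W.h.p. the irregular fraction is at most $e^{-c\sqrt n}$.

For $N$ independent $\mathcal N(0,I/n)$ vectors $u_l$, the following hold w.h.p. [13, 14].

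* **(F1)** If $N=o(n)$, their Gram matrix is $I+o(1)$. If $n=o(N)$, then $\frac nN\sum_lu_lu_l^\top=I+o(1)$.
* **(F2)** For every nonempty index set $J$, $\|\sum_{l\in J}u_lu_l^\top\|\le C\big(1+\frac{|J|}n\log\frac{eN}{|J|}\big)$.
* **(F3)** For every $z$, $\sum_l(z\cdot u_l)^4\le C(1+N/n^2)|z|^4$.

The first two follow from the Gaussian singular value bounds, with a union bound over $J$. The third is Chevet's inequality with Gaussian concentration.

The $x_i$ split into $k$ groups, each consisting of $m$ independent uniform unit vectors. Applying symmetrization and contraction [14] to each group gives one more fact.

* **(F4)** If $\psi$ is $K$-Lipschitz and $\phi$ maps into a Euclidean unit ball, then
$$\mathbb E\sup_{|u|\le D}\big[\operatorname{avg}\psi(u\cdot\phi(x_i))-\mathbb E\psi(u\cdot\phi(x_1))\big]\le 2KD/\sqrt m.$$

A factor can drive one $\mathcal E_i$ to zero by copying $x_i$, which is the Heywood case of factor analysis. The next lemma controls this for all $p$.

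**Lemma A.1.** *Suppose $s=O(1)$ and $\log m=O(n)$. There is a constant $T\ge1$ such that w.h.p. the following holds for every $W$. If $i_j$ maximizes $|R_{ji}|$ over $i$, then*

$$\sum_j\sum_{i\ne i_j}t_{ji}\mathbf 1\{t_{ji}>T\}\le pe^{-n}.\tag{4}$$

*Hence $H=\{i_1,\dots,i_m\}\cup\{i:\max_jt_{ji}>T\}$ has size at most $m+pe^{-n}$. With $\bar r_i=\sum_jt_{ji}\mathbf 1\{t_{ji}\le T\}$, every $G$ disjoint from $H$ satisfies*

$$L(W)\ge\tfrac12\operatorname{avg}_G\log\mathcal E_i-\operatorname{avg}_{G^c}\log(1+\bar r_i)-1/k-e^{-n}.\tag{5}$$

*Also, given the $\zeta_a$ and fixed $z_j$, a fresh variable has $\max_jt_j>T$ with probability at most $e^{-n}$.*

*Proof.* Condition on the $\zeta_a$, whose norms are bounded by a constant w.h.p. For a unit vector $u$, let

$$D_i(u)=\frac1{1-(u\cdot x_i)^2}=1+\frac{(u\cdot v_i)^2}{|v_i-(u\cdot v_i)u|^2}.$$

The last numerator and denominator are independent, and the denominator stochastically dominates $\sigma^2\chi^2_{n-1}/n$. Thus $\mathbb ED_i^4\le C$. Gaussian tails and the bound $\Pr(\chi^2_{n-1}\le\varepsilon n)\le(C\varepsilon)^{(n-1)/2}$ show that, for any constant $K$, a large enough $T$ gives $\Pr(4D_i>T)\le e^{-Kn}$.

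Put $\theta=e^{-n}/m$. By Cauchy–Schwarz we may choose $T$ so that $D_i'=4D_i\mathbf 1\{4D_i>T\}$ has first and second moments at most $\theta^3$. Since $t_{ji}\le D_i(z_j/|z_j|)$, this proves the last claim.

Conditioning also on $x_\ell$, Chebyshev's inequality gives

$$\Pr\Big(\sum_{i\ne\ell}D_i'(x_\ell)>p\theta\Big)\le4\theta/p.$$

So w.h.p. all $p$ of these sums are at most $p\theta$. The sine of the angle is a metric on lines, and $x_{i_j}$ is closest to the line of $z_j$. Therefore $\sin\angle(x_i,x_{i_j})\le2\sin\angle(x_i,z_j)$, and $t_{ji}\le4D_i(x_{i_j})$ for $i\ne i_j$. This proves Eq. 4.

For $i\in H$, let $J_i=\{j:i_j=i\}$ and $r_i'=\sum_{j\notin J_i}t_{ji}$. Since $\eta_i\ge\sum_{j\in J_i}t_{ji}^2/V_j$, Cauchy–Schwarz gives

$$(1+r_i)^2\le\Big((1+r_i')^2+\sum_{j\in J_i}V_j\Big)(1+\eta_i).$$

By Eq. 3 and $V_j\ge1$, we get $1/\mathcal E_i\le(1+r_i')^2\prod_{j\in J_i}2V_j$. The sets $J_i$ partition the factors, so the $V_j$ cancel against the second sum in Eq. 2. By Eq. 4, replacing $r_i'$ by $\bar r_i$ costs at most $e^{-n}$. For the remaining $i\notin G$, use $\mathcal E_i\ge(1+\bar r_i)^{-2}$. ∎

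### A.3 Proof of Thm. 3.1

Let $\Xi$ have columns $\zeta_a$. By (F1) and (F2),

$$\Xi^\top\Xi=I+o(1),\qquad\|\operatorname{avg}w_iw_i^\top\|=o(1/m),\qquad\|\operatorname{avg}v_iv_i^\top\|=O(1/m).$$

**Upper bound** Take $z_a$ of squared length $1-1/k$ in the direction of the mean of the $v_i$ with parent $a$. By (F1), $Y=\Xi+o(1)$. For regular $i$ we have $R_i=\rho e_{a(i)}+\sigma\Xi^\top w_i+o(1)$, and $\operatorname{avg}|\Xi^\top w_i|^2=o(1)$.

After trimming, $\beta_i=\rho e_{a(i)}+o(1)$ and $\mathcal E_i=\sigma^2+o(1)$. Every $\mathcal E_i$ is at most $9$, and the $V_j$ contribute $(\log k)/2k$. Hence $\inf L\le\log\sigma+o(1)$.

**Near-minimizers predict the signal** For any $W$, let $P$ project onto the span of $Y$. It has rank $m$, so $\operatorname{avg}|Pw_i|^2=o(1)$. Let $G$ be the regular variables outside $H$, trimmed so that $|Pw_i|=o(1)$.

Put $d_i=\rho\zeta_{a(i)}-Y\beta_i$. On $G$ we have $x_i-Y\beta_i=\sigma w_i+d_i+o(1)$ and $w_i\cdot d_i=o(1+|d_i|)$. Thus

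$$\mathcal E_i=(1+o(1))(\sigma^2+|d_i|^2).$$

Since $\bar r_i\le(1+T)|R_i|^2$, the average of $\bar r_i$ over regular variables is $O(1)$. By Jensen's inequality, the $o(p)$ regular variables outside $G$ contribute $o(1)$ to Eq. 5. So do the irregular ones, because $\bar r_i\le mT$.

A near-minimizer therefore has $\operatorname{avg}_G\log(1+|d_i|^2/\sigma^2)=o(1)$. Trim so that $d_i=o(1)$ on $G$.

**Each prediction uses one factor** On $G$, Eq. 3 now gives $r_i=s+o(1)$ and

$$|\beta_i|^2=\rho^2-\omega_i+o(1),\qquad \omega_i=\frac{r_i^2-\sum_jt_{ji}^2}{(1+r_i)^2}\ge0.$$

All but $o(m)$ parents $a$ have a child $c(a)\in G$. Summing over these parents,

$$(\rho-o(1))m=\sum_a\zeta_a\cdot Y\beta_{c(a)}\le\|Y^\top\Xi\|_F\Big(\sum_a|\beta_{c(a)}|^2\Big)^{1/2}.$$

Since $\|Y^\top\Xi\|_F^2\le(1+o(1))m$, we obtain $\sum_a\omega_{c(a)}=o(m)$. Also $r_i^2-\sum_jt_{ji}^2\ge r_i(r_i-\max_jt_{ji})$. So all but $o(m)$ parents have an index $j(a)$ with $t_{j(a),c(a)}=s+o(1)$.

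On $G$ we have $R_{ji}=\rho\,z_j\cdot\zeta_{a(i)}+o(1)$, uniformly in $j$. It follows that $z_{j(a)}=\pm\zeta_a+o(1)$, and in particular the $j(a)$ are distinct. Every child $i\in G$ of such an $a$ has $t_{j(a),i}=s+o(1)=r_i-o(1)$. It is therefore assigned to $j(a)$, and $\beta_i=\pm\rho e_{j(a)}+o(1)$ with a sign depending only on $a$. This proves the claims about $\mathrm{err}$ and $\mathrm{ov}$.

Extend $j(\cdot)$ to a permutation. Let $\beta$ have columns $\beta_i$, and let $\beta^*$ have columns $\pm\rho e_{j(a(i))}$. Then $\|\beta-\beta^*\|_F^2=o(p)$, and

$$\|\hat\Sigma-\Sigma\|_*\le2\|\beta^\top\beta-\beta^{*\top}\beta^*\|_*\le4\sqrt p\,\|\beta-\beta^*\|_F=o(p).\qquad∎$$

### A.4 Proof of Thm. 3.2

Constants may depend on $m$ and $\Lambda$. Condition on $\Xi$, with $\Xi^\top\Xi\to I$. A fresh standardized variable $x$ is the direction of $\sqrt\Lambda\zeta_a+\gamma$, where $a$ is uniform and $\gamma\sim\mathcal N(0,I_n)$. Let $\Phi(z)=\mathbb E\log\mathcal E(x)$.

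**Reduction to $\Phi$** Multiply $\log\mathcal E$ by a Lipschitz cutoff equal to $1$ when $\max_jt_j\le T$ and to $0$ when $\max_jt_j\ge T+1$. The product is bounded and Lipschitz in $z$, uniformly in $n$. Hoeffding's inequality on an $n^{-4}$-net, of size $e^{O(n\log n)}$, shows that its empirical mean is uniformly within $o(n^{-3})$ of its expectation. Since $\mathcal E\le(1+\sqrt m)^2$, Lemma A.1 gives $2L(W)\ge\Phi(z)-o(n^{-3})$ for all $W$.

Let $z^\circ$ consist of the columns of $\sqrt{1-n^{-4}}\;\Xi(\Xi^\top\Xi)^{-1/2}$. There $|\log\mathcal E|=O(\log n)$, so Hoeffding's inequality gives $2L\le\Phi(z^\circ)+o(n^{-3})$. The weights in the theorem therefore satisfy $\Phi(z)\le\Phi(z^\circ)+o(n^{-3})$. Fix any sequence of such $z$.

**The subspace** Let $M=Y^\top Y$, let $A$ be the first $n$ rows of the isometry $YM^{-1/2}$, and put $q=A^\top x$. Then $R=M^{1/2}q$ and

$$\mathcal E=1-|q|^2+Q\ge(1-|q|^2)(1+Q),\qquad Q=|q-M^{1/2}\beta|^2.$$

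Choose a rank $m$ projection $P'\succeq AA^\top$. Let $P_0$ project onto the span of $\Xi$, and put $\Phi_0=\mathbb E\log(1-|P_0x|^2)$. We claim that

$$\Phi(z)-\Phi_0\ge\frac cn\Big(\operatorname{tr}(P'-AA^\top)+\sum_a|(I-P')\zeta_a|^2\Big)+\mathbb E\log(1+Q).\tag{6}$$

For the trace term, use $\log(1-|q|^2)\ge\log(1-|P'x|^2)+x^\top(P'-AA^\top)x$ and $\mathbb Exx^\top\succeq cI/n$.

For the next term, note that $1-|P'x|^2$ is a ratio whose denominator $|\sqrt\Lambda\zeta_a+\gamma|^2$ does not depend on $P'$. Its numerator is $\chi^2_{n-m}$ with bounded noncentrality $\lambda_a=\Lambda|(I-P')\zeta_a|^2$. This is the law of $\chi^2_{n-m+2J}$ with $J\sim\mathrm{Poisson}(\lambda_a/2)$. Since $\mathbb E\log\chi^2_{d+2}-\mathbb E\log\chi^2_d=2/d$, the noncentrality raises the expected logarithm by at least $2(1-e^{-\lambda_a/2})/n$. This proves Eq. 6.

Expanding the definition of $\beta$ gives

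$$\beta=R-h(R)+O(|R|^5),\qquad h_j(R)=R_j(|R|^2-R_j^2).$$

For an orthogonal $m\times m$ matrix $O$, let $\xi\sim\mathcal N(\sqrt\Lambda\,Oe_a,I_m)$ with $a$ uniform. For $K$ with zero diagonal, define

$$\Psi(O,K)=\mathbb E|h(\xi)-K\xi|^2 .$$

At $z^\circ$ we have $M=I$, $Q=|h(q)|^2+O(|q|^8)$, and

$$\log\mathcal E-\log(1-|P_0x|^2)\le\frac{n^{-4}+Q}{1-|P_0x|^2}.$$

Here $\sqrt n\,q$ converges in law to $\xi$ with $O=I$. Each fixed moment of $\sqrt n|q|$ and of $(1-|P_0x|^2)^{-1}$ stays bounded. Hence

$$\Phi(z)-\Phi_0\le(\Psi(I,0)+o(1))\,n^{-3}.\tag{7}$$

Eqs. 6 and 7 imply $A^\top A\to I$ and $\Xi^\top AA^\top\Xi\to I$. Along any subsequence we may therefore pass to a further one on which $A^\top\Xi$ converges to an orthogonal $O$. Then $\xi_n=\sqrt n\,q$ converges in law to the corresponding $\xi$.

**Departures from orthogonality** The matrix $K_n=n(M-I)$ has zero diagonal, and

$$n^{3/2}(q-M^{1/2}\beta)=M^{1/2}h(M^{1/2}\xi_n)-K_n\xi_n+O(|\xi_n|^5/n).$$

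If $\|K_n\|\to\infty$ along a subsequence, then $n^3Q\to\infty$ in probability, because $M$ is bounded and $\xi$ has a density. This contradicts Eqs. 6 and 7. So we may assume $K_n\to K$ and $M\to I$. Fatou's lemma now gives $\Psi(O,K)\le\Psi(I,0)$.

**The rotation** Put $u_j=\sum_aO_{ja}^4\le1$ and $u_j'=\sum_aO_{ja}^6$. We have

$$|h(\xi)|^2=|\xi|^6-2|\xi|^2\sum_j\xi_j^4+\sum_j\xi_j^6.$$

For $\xi\sim\mathcal N(\mu,I)$ with $|\mu|^2=\Lambda$, the Gaussian moment formulas yield

$$\mathbb E|h|^2=c_{m,\Lambda}+\sum_j\big[\mu_j^6-(2\Lambda+2m+1)\mu_j^4\big],$$

$$\mathbb E\,h_j\xi_l=(\Lambda+m+1)\mu_j\mu_l-\mu_j^3\mu_l\qquad(j\ne l).$$

Averaging over $\mu=\sqrt\Lambda\,Oe_a$ turns the second expression into $C_{jl}=-\frac{\Lambda^2}m\sum_aO_{ja}^3O_{la}$. By Parseval's identity, $\sum_{l\ne j}C_{jl}^2=\Lambda^4(u_j'-u_j^2)/m^2$.

Since $\mathbb E\xi\xi^\top=(1+\Lambda/m)I$, completing the square in $K$ gives

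$$\Psi(O,K)\ge\mathbb E|h|^2-\frac{\Lambda^3}m\sum_j(u_j'-u_j^2).$$

The terms in $u_j'$ cancel, leaving

$$\Psi(O,K)-\Psi(I,0)\ge\frac1m\sum_j\big[\Lambda^3(1-u_j)^2+(2m+1)\Lambda^2(1-u_j)\big].$$

Thus every $u_j=1$, so $O$ is a signed permutation. The $z_j$ are the columns of $AM^{1/2}$, and therefore $\mathrm{ov}\to1$.

Finally, $\sqrt nR$ converges in law to $\xi$. The decision regions are Boolean combinations of $O(1)$ halfspaces and have VC dimension $O(n)$. Since $k/n\to\infty$, their empirical frequencies converge uniformly within each group of siblings. After relabeling, the limiting confusion matrix has diagonal $1-P_m(\Lambda)>1/m$ and equal off-diagonal entries. Hence $\mathrm{err}\to P_m(\Lambda)$. ∎

### A.5 Proof of Thm. 4.1

**The memorizing solution** The data span $\mathbb R^n$ almost surely. Put $b=\lfloor\alpha\rfloor$ and $\tau=1-1/(bk)$. Take $b$ copies of each of $\sqrt\tau e_1,\dots,\sqrt\tau e_n$, and set the other $z_j$ to zero.

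If all coordinates of a unit vector $x$ satisfy $x(l)^2\le1/2$, then

$$r\ge b\tau,\qquad|g|^2\le4b^2\sum_lx(l)^6,\qquad\eta\le4/k.$$

The middle bound holds because $g$ is the component of $\sum_j(B_j-R_j)z_j$ orthogonal to $x$.

Each $x_i$ is uniform on the sphere, so $\mathbb E\sum_lx_i(l)^6\le15/n^2$. The coordinate condition fails with exponentially small probability, and always $\mathcal E_i\le(1+\sqrt m)^2$. Since $b=o(n)$, the positive part of $\frac12\log\mathcal E_i+\log(1+b\tau)$ has expectation $o(1)$. The $V_j$ contribute at most $\log(bk)/2k=o(1)$.

Thus w.h.p. $L\le-\log\alpha+o(1)$. This solution uses at most $n$ labels, so $\mathrm{err}\ge1-n/m$.

**Moment bounds** Uniformly over sets $G$ of $(1-o(1))p$ regular variables,

$$n\operatorname{avg}_G\zeta_{a(i)}\zeta_{a(i)}^\top=I+o(1),\quad n\operatorname{avg}_Gw_iw_i^\top=I+o(1),\quad n\operatorname{avg}_G\zeta_{a(i)}w_i^\top=o(1).\tag{8}$$

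For the full set this is (F1), with the cross term $O(k^{-1/2})$ after averaging the $w_i$ over siblings. Deleting $\varepsilon p$ variables with $\varepsilon=o(1)$ changes the first two matrices by $o(1)$, by (F2). For the first matrix, convexity reduces this to deleting $\lceil\varepsilon m\rceil$ whole groups. Cauchy–Schwarz handles the cross term, and also allows weights $1+o(1)$ such as $1/|v_i|$. In particular, $n\operatorname{avg}_Gx_ix_i^\top=I+o(1)$.

By (F3), for any $m$ vectors $z_j'$ of norm at most $2$,

$$\operatorname{avg}_G\sum_j(z_j'\cdot x_i)^4=O(1),\qquad\operatorname{avg}\sum_j(z_j'\cdot w_i)^4=O\Big(\frac1k+\frac m{n^2}\Big)=o(1).\tag{9}$$

**The optimal value** Let $\kappa_i=\sum_jR_{ji}^4$. The identity $t=R^2+(1+t)R^4$ gives $\bar r_i\le x_i^\top Sx_i+(1+T)\kappa_i$. If $G_0$ is the set of regular variables, then

$$\operatorname{avg}_{G_0}\bar r_i\le(1+o(1))\bar\alpha+O(1),\qquad\bar\alpha\le\alpha.\tag{10}$$

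Put $\lambda_i=(1+\bar r_i)/\alpha$, so that $\operatorname{avg}_{G_0}(\lambda_i-1)\le o(1)$. Apply Eq. 5 with $G=G_0\setminus H$. Irregular variables contribute $o(1)$, and Eq. 3 gives

$$L+\log\alpha\ge\tfrac12\operatorname{avg}_G\log(1+|g_i|^2)+\operatorname{avg}_{G_0}(\lambda_i-1-\log\lambda_i)-o(1).$$

All summands are nonnegative, which proves the formula for $\inf L$.

For a near-minimizer, trim $G$ so that $g_i=o(1)$ and $r_i\sim\alpha$ on $G$. Eq. 10 then gives $\bar\alpha\sim\alpha$.

**Cancellation excludes alignment** Let $\Delta=S-\bar\alpha I$, $\delta=\|\Delta\|_*/n$ and

$$\Gamma=\operatorname{sign}\Delta-\frac{\operatorname{tr}\operatorname{sign}\Delta}nI.$$

Then $\Gamma$ is traceless, $\|\Gamma\|\le2$ and $\operatorname{tr}(\Gamma\Delta)=n\delta$.

Any fixed symmetric traceless $\Gamma$ of norm at most $2$ has $\mathbb E(x_i^\top\Gamma x_i)^2\le8/n$. By (F4) with $\phi(x)=xx^\top$ and $D=2\sqrt n$, we get $\operatorname{avg}|x_i^\top\Gamma x_i|=o(1)$ uniformly over such matrices. Trim $G$ so that $x_i^\top\Gamma x_i=o(1)$, and write $\bar\kappa=\operatorname{avg}_G\kappa_i=O(1)$.

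Put $F_{ji}=B_{ji}-R_{ji}=(1+t_{ji})R_{ji}^3$ and $f_i=\sum_jF_{ji}z_j$. The definition of $g_i$ becomes

$$\Delta x_i+f_i=g_i+c_ix_i,\qquad c_i=x_i^\top\Delta x_i+f_i\cdot x_i.\tag{11}$$

On $G$ we have $\kappa_i\le f_i\cdot x_i\le(1+T)\kappa_i$. Also $|x_i^\top\Delta x_i|\le x_i^\top|\Delta|x_i$. Hence $\operatorname{avg}_G|c_i|=O(1+\delta)$. We test Eq. 11 in two directions.

The first direction is

$$u_i=\sigma\zeta_{a(i)}-\rho w_i=(\sigma v_i-w_i)/\rho.$$

Regularity gives $u_i\cdot x_i=o(1)$, so the right side of Eq. 11 contributes $o(1+\delta)$ on average. By Eq. 8, $n\operatorname{avg}_Gx_iu_i^\top=o(1)$, so $\operatorname{avg}_Gu_i^\top\Delta x_i=o(1)\,\delta$. Hölder's inequality and Eq. 9 give $\operatorname{avg}_G|f_i\cdot w_i|=o(1)$. The remaining term is $(\sigma/\rho)\operatorname{avg}_G|v_i|\,f_i\cdot x_i$. Therefore

$$\bar\kappa=o(1+\delta).\tag{12}$$

The second direction is $\Gamma x_i$. The right side again contributes $o(1+\delta)$. On the left, Eq. 8 gives $\operatorname{avg}_Gx_i^\top\Gamma\Delta x_i=(1+o(1))\delta$. Hölder's inequality and Eq. 9 with $z_j'=\Gamma z_j$ give $\operatorname{avg}_G|f_i\cdot\Gamma x_i|=O(\bar\kappa^{3/4})$. Therefore

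$$\delta\le C\bar\kappa^{3/4}+o(1).\tag{13}$$

Eq. 13 first shows that $\delta=O(1)$. Eq. 12 then gives $\bar\kappa=o(1)$, and Eq. 13 gives $\delta=o(1)$. This proves (b).

**Remaining claims** Trim $G$ so that $\kappa_i=o(1)$ and $x_i^\top|\Delta|x_i=o(1)$. Since $|R_i|^2=x_i^\top Sx_i$, this proves (c).

By polar decomposition, $R_i=US^{1/2}x_i$ for an isometry $U:\mathbb R^n\to\mathbb R^m$. We have $(S^{1/2}-\sqrt{\bar\alpha}I)^2\preceq|\Delta|$ and $|F_i|^2\le(1+T)^2\kappa_i$. Thus $B_i=\sqrt{\bar\alpha}\,Ux_i+o(1)$, and

$$\beta_i=\alpha^{-1/2}(Ux_i+o(1))\quad\text{on }G.$$

This proves (d).

For (a), use $\rho\zeta_{a(i)}=v_i-\sigma w_i$, Eq. 9 and $\bar\kappa=o(1)$ to obtain $\operatorname{avg}_G\sum_j(z_j\cdot\zeta_{a(i)})^4=o(1)$. So factors with $|z_j|^2\ge1/2$ contribute $o(1)$ to $\operatorname{avg}_G\sum_j\cos^4(z_j,\zeta_{a(i)})$. There are only $o(m)$ other factors, because $\operatorname{tr}S\sim m$. By (F3), each contributes $O(1/m)$. Hence $\mathrm{ov}\to0$. ∎

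### A.6 Proof of Thm. 4.2

Split the matrix $\beta$ as $\beta'+\beta''$, with columns $\beta_i'=R_i/(1+r_i)$ and $\beta_i''=(B_i-R_i)/(1+r_i)$. Then $\beta'$ has rank at most $n$, and $|\beta_i''|\le|\beta_i|\le1$. We first show that $\|\beta''\|_F^2=o(p)$. We may assume $\bar\alpha=\operatorname{tr}S/n>0$.

Put $\theta=(n/m+1/n)^{1/2}$. Apply (F4) to the function $\min\{1,(2-|y|/\sqrt{2\theta})_+\}$ at $y=\sqrt n\,u\cdot x_i$. This variable has bounded density for each unit $u$, so

$$\mathbb E\sup_{|u|=1}\operatorname{avg}\mathbf 1\{n(u\cdot x_i)^2\le2\theta\}\le C\sqrt\theta.$$

Write $S/\operatorname{tr}S=\sum_l\pi_lu_lu_l^\top$ in an eigenbasis. If $x_i^\top Sx_i<\theta\bar\alpha$, then the indices $l$ with $n(u_l\cdot x_i)^2\le2\theta$ carry at least half of the weight $\pi$. So w.h.p., for every $W$, all but $o(p)$ variables satisfy $r_i\ge x_i^\top Sx_i\ge\theta\bar\alpha$.

Let $G$ consist of those that are also regular and outside $H$. By (F3),

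$$\operatorname{avg}_G|\beta_i''|^2\le\frac{(1+T)^2}{\theta\bar\alpha}\operatorname{avg}_G\sum_jR_{ji}^4\le\frac C{\theta\bar\alpha}\Big(\frac1m+\frac1{n^2}\Big)\operatorname{tr}S=C\theta.$$

Thus $\|\beta''\|_F^2=o(p)$.

Let $\Pi$ project onto the vectors in $\ker\beta'$ that are constant on each group of siblings. Its rank lies between $m-n$ and $m$, so $\operatorname{tr}\Pi\Sigma\ge\rho^2k(m-n)$. Since $\hat\Sigma\preceq I+\beta^\top\beta$, we have $\operatorname{tr}\Pi\hat\Sigma\le m+\|\beta''\|_F^2=o(p)$. Therefore

$$\|\hat\Sigma-\Sigma\|_*\ge\operatorname{tr}\Pi(\Sigma-\hat\Sigma)\ge(1-o(1))\rho^2p.\qquad∎$$

### A.7 Proof of Prop. 5.1

Call the modified objective $L'$. W.h.p. $\zeta_a\cdot\zeta_b=\mathbf 1\{a=b\}+o(1)$ uniformly. The group means used in Sec. A.3 satisfy $z_a=\zeta_a+o(1)$, and every $\mathcal E_i\le1$. Hence $\inf L'\le\log\sigma+o(1)$.

For any $W$, partition the variables by the index maximizing $|z_j\cdot w_i|$. Applying (F2) to each part and using concavity gives

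$$\operatorname{avg}\max_j(z_j\cdot w_i)^2\le C\Big(\frac1k+\frac{\log(em)}n\Big)=o(1).$$

After trimming the regular variables to a set $G$, we have $R_{ji}=\rho\,z_j\cdot\zeta_{a(i)}+o(1)$ uniformly.

Outside $G$, the inequality $1+t_{ji}\le V_j$ gives

$$1/\mathcal E_i\le\Big(1+T+\sum_{j:i_j\ne i}t_{ji}\mathbf 1\{t_{ji}>T\}\Big)\prod_{j:i_j=i}V_j.$$

By Eq. 4,

$$L'\ge\tfrac12\operatorname{avg}_G\log\Big(1-\rho^2\max_j(z_j\cdot\zeta_{a(i)})^2\Big)-o(1).$$

Each logarithm is at least $\log\sigma^2-o(1)$. So for a near-minimizer, all but $o(m)$ parents have a factor $z_{j(a)}=\pm\zeta_a+o(1)$, and these factors are distinct.

Each of the $o(m)$ unmatched factors has $(z_j\cdot\zeta_a)^2>2/3$ for at most one $a$. Discard those parents as well. Every remaining child in $G$ is assigned to $j(a)$ and has $\beta_i=\pm\rho e_{j(a)}+o(1)$. The three conclusions follow as at the end of Sec. A.3. ∎
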